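# Sharp bounds for conditional tail moment estimators that never underprice on average, with application to reinsurance rating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the conditional tail moment $\theta_{p,\beta}=E(X^\beta\mid X>U(1/p))$ of a claim size $X$ with tail quantile function $U$, and the moments of the reinsurance payment $(X-U(1/p))_+$. Goegebeur, Guillou, Pedersen and Qin (2022) estimate these quantities for $p<1/n$, where $n$ is the sample size, and remove the asymptotic bias. We determine what it costs to exclude downward bias in finite samples. A non-negative estimator is called *safe* if its mean is at least the target under every continuous claim distribution with a finite moment of order $\beta$. For Pareto-type claims with index $\gamma<1/\beta$ satisfying a second order condition, we obtain lower bounds with exact constants, and we attain them when $n^{-O(1)}\le p\le n^{-1+o(1)}$.

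A safe estimator of $\theta_{p,\beta}$ has infinite mean squared error if $\gamma\ge1/(2\beta)$. Otherwise the least relative mean squared error is $1/e$ times the asymptotic variance of the empirical estimator as $np\to\infty$, and grows like $(np)^{-2\beta\gamma}$ as $np\to0$. If the estimate may not exceed $\max_iX_i^\beta/p$, the least relative mean absolute error at $p=1/n$ is asymptotic to $\beta\gamma\ln\ln n/(e\ln n)$. For the net premium with retention $U(1/p)$ and $np\to\lambda<\infty$, a safe estimator with vanishing relative bias exists if and only if $\lambda\ge1-\gamma$. At $\lambda=0$ the smallest possible factor of overcharge is $1/\gamma$.

## 1 Introduction

A reinsurer who prices many contracts from claim data breaks even in the long run only if the expected premium covers the expected payment. Since the premium is a statistic, this is a condition on the sign of its bias. It is hardest to meet for layers above all observed claims.

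Let $X\ge0$ have distribution function $F$ and tail quantile function $U(t):=\inf\{y:F(y)\ge1-1/t\}$. For $p\in(0,1)$ and $\beta>0$, the conditional tail moment (CTM) and the moments of the excess-of-loss payment are
$$\theta_{p,\beta}:=E\big(X^\beta\mid X>U(1/p)\big),\qquad \Pi_\beta(p):=E\big((X-U(1/p))_+^\beta\big).$$
For a Pareto-type $F$ with extreme value index $\gamma$, Goegebeur et al. (2022) estimate both by extrapolation in the manner of Weissman (1978). They prove asymptotic normality for $\gamma<1/(2\beta)$, and show that a bias-corrected estimator of $\gamma$ gives a centred limit. For heavier tails and for refined inference we refer to El Methni and Stupfler (2018) and Daouia et al. (2025). These results concern a fixed $F$ as $n\to\infty$. They do not control the sign of the bias at a given $n$.

This paper asks how accurate an estimator can be if it has no downward bias at all. The empirical tail mean does not qualify, see Kim and Hardy (2007). The standard remedy is to evaluate the minimisation formula of Rockafellar and Uryasev (2002) on held-out data, as Mak et al. (1999) do for stochastic programs. Even with the true quantile as threshold, its relative variance is of order $1/(np)$ when $\gamma<1/(2\beta)$. We show that the best possible order is $(np)^{-2\beta\gamma}$ as $np\to0$, and we find the constant. We then treat the mean absolute error and the payment moments. For the latter a threshold appears at $np=1-\beta\gamma$, close to the point where extrapolation begins.

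The usual lower bounds of extreme value statistics, such as those of Drees (1998) and Carpentier and Kim (2015), are minimax bounds and place no condition on the bias. Closer in spirit are the impossibility results of Bahadur and Savage (1956), Doss and Sethuraman (1989) and Jacob and Thiery (2015). Other finite sample requirements on risk estimators are studied by Pitera and Schmidt (2018) and Aichele et al. (2025). We know of no earlier sharp bound for tail extrapolation under a constraint on the sign of the bias.

Several of our tools are classical. The lower bound for the mean squared error starts from the inequality of Hammersley (1950) and Chapman and Robbins (1951), and the idea of attaining such a bound with likelihood ratios goes back to Barankin (1949). Products like the one in our estimator also occur in inference by betting (Waudby-Smith and Ramdas, 2024). Powers of a mean are estimated as in Halmos (1946).

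Section 2 treats the CTM, and Section 3 the mean and variance of the payment. In Section 4 the bounds are evaluated numerically. All proofs are collected in Section 5.

## 2 Conditional tail moment

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let $X_{1,n}\le\dots\le X_{n,n}$ be their order statistics. Throughout, $F$ is continuous and satisfies the following second order condition with
$$a:=\beta\gamma<1.$$

**Condition (SOC).** There are $\gamma>0$, $\rho<0$ and a function $A(t)\to0$ of constant sign such that
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0 .$$

Some statements also restrict the level $p=p_n$.

**Condition (P).** $\ln(1/p)=O(\ln n)$ and $\limsup_{n\to\infty}\ln(np)/\ln n\le0$.

This covers $p=\lambda/n$, $p=n^{-\kappa}$ with $\kappa>1$, and intermediate levels for which $np$ grows more slowly than any power of $n$.

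**Definition 2.1.** An estimator $T_n=T_n(X_1,\dots,X_n)\ge0$ of a functional $\psi$ is *safe* if $E_GT_n\ge\psi(G)$ for every continuous distribution $G$ on $[0,\infty)$ with a finite moment of order $\beta$.

The estimators that we construct are safe in this sense and do not depend on $F$. The lower bounds need less: they use $E_GT_n\ge\psi(G)$ only for $G$ satisfying (SOC) with the same $\gamma$ and $\rho$ as $F$. They therefore hold within the model of Goegebeur et al. (2022), even when $\gamma$ and $\rho$ are known.

We begin with the mean squared error. For $0<a<1/2$ and $\lambda>0$ put $D:=(1-a)/(1-2a)$ and
$$\mathcal E(\lambda,a):=\max_{0<v<1}\ \Big\{v^{-a}\big(v+D(1-v)\big)-1\Big\}\exp\Big\{-\lambda D\,\frac{(1-v)^2}{v}\Big\}.$$

**Theorem 2.1.**

*(i) If $\gamma\ge1/(2\beta)$, then every safe estimator of $\theta_{p,\beta}$ has $E_FT_n^2=\infty$, for all $n$ and $p$.*

*(ii) If $\gamma<1/(2\beta)$ and $p\to0$, then every sequence of safe estimators of $\theta_{p,\beta}$ satisfies*
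$$\bigg\{E_F\Big(\frac{T_n}{\theta_{p,\beta}}-1\Big)^2\bigg\}^{1/2}\ge(1+o(1))\,\mathcal E(np,a).$$

*(iii) Under (P), one sequence of safe estimators attains this bound for every $F$ with $\gamma<1/(2\beta)$.*

*(iv) We have*
$$\mathcal E(\lambda,a)\sim D^{1-a}\Big(\frac{a}{e\lambda}\Big)^a\quad(\lambda\to0),\qquad \mathcal E(\lambda,a)^2\sim\frac{2a^2D}{e\lambda}\quad(\lambda\to\infty).$$

Thus the restriction $\gamma<1/(2\beta)$ is exactly what a safe estimator needs for a finite mean squared error. At $p=k/n$, the empirical estimator $\hat\theta_{\beta,n}:=k^{-1}\sum_{j=1}^kX_{n-j+1,n}^\beta$ has relative asymptotic variance $2a^2D/k$ (Goegebeur et al., 2022, Theorem 2.2). Under (P), a safe estimator can improve on this by a factor $e$, and by no more. When $np$ is bounded, no safe estimator is consistent in mean square.

Apart from a truncation, the estimator in (iii) has the form
$$b+C\prod_i\Big\{1+w\big(X_i^\beta/c-1\big)_+\Big\},$$
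where $b,C,c,w$ come from an extrapolation on a small part of the sample. It acts as a malus scheme: each claim above the threshold multiplies the loading $C$.

We next consider the mean absolute error of estimators satisfying
$$T_n\le L_nX_{n,n}^\beta,\qquad\text{where } L_n\ge1/p \text{ and } \ln L_n=O(\ln n).\tag{1}$$
For $\beta=1$ and $L_n=1/p$, this says that the premium $pT_n$ for a franchise cover does not exceed the largest observed claim. The estimator $\hat\theta_{p,\beta}:=(k/(np))^{\beta\hat\gamma_k}\hat\theta_{\beta,n}$ of Goegebeur et al. (2022) meets the bound whenever $k\ge np$ and $\beta\hat\gamma_k\le1$. Put
$$m=m_n:=\max\{j\ge1:L_n(np/j)^j\ge1\},\qquad\varphi(x):=x(1-x)^{1/x-1}.$$

**Theorem 2.2.** *Assume (P) and $np=O(1)$. Suppose that either*

*(a) $m$ is constant, $L_n(np)^m\to\infty$ and $L_n(np)^{m+1}\to0$, or*

*(b) $m\to\infty$.*

*Then the following statements hold.*

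*(i) Every sequence of safe estimators of $\theta_{p,\beta}$ satisfying (1) has*
$$E_F\big(T_n/\theta_{p,\beta}-1\big)_+\ge(1+o(1))\,\varphi(a/m).$$

*(ii) One such sequence has $E_F|T_n/\theta_{p,\beta}-1|\sim\varphi(a/m)$ for every $F$.*

*(iii) Given any estimator $\hat\theta_n$, the sequence in (ii) can be chosen so that $P_F(T_n=\hat\theta_n)\to1$ for every $F$ under which $\hat\theta_n/\theta_{p,\beta}-1=o_P(\ln^{-2}n)$.*

Take $L_n=1/p$. For $p=\lambda/n$ we have $m\sim\ln n/\ln\ln n$, so the least error is asymptotic to
$$\frac{\beta\gamma}{e}\,\frac{\ln\ln n}{\ln n}.$$
For $p=n^{-\kappa}$, $\kappa>1$, it is $\varphi\big(a/\lfloor\kappa/(\kappa-1)\rfloor\big)$. This is a step function with jumps at $\kappa=2,3/2,4/3,\dots$, and the jump points themselves are not covered by the theorem.

When $k$ is a power of $n$ and the limit theorem for $\hat\theta_{p,\beta}$ applies, (iii) shows that $\hat\theta_{p,\beta}$ can be made safe without changing its limiting distribution. By (i), its rate $\ln(k/(np))/\sqrt k$ then cannot hold in mean.

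## 3 Premium calculation: mean and variance of the payment

In Goegebeur et al. (2022), the extrapolated estimators of $\theta_{p,\beta}$ and $\Pi_\beta(p)$ have the same limiting distribution. For safe estimators the two problems differ. If $np\to\lambda\in(0,\infty)$, Theorem 2.2 gives a safe estimator of the CTM that is consistent and has vanishing relative bias. No such estimator of $\Pi_\beta(p)$ exists, even without (1).

To include the standard deviation of the payment, we consider $\psi:=\Pi_\beta(p)^r$ with $0<r\le1$. Define
$$R(s):=\frac{\int_0^1\big(u^{-\gamma}-(1+s)^{-\gamma}\big)^\beta du}{\int_0^1(u^{-\gamma}-1)^\beta du},\qquad 0\le s\le\infty,$$
and
$$K_b:=b+\sup_{0\le s<\infty}e^{-\lambda s}\big(R(s)^r-b\big),\qquad b\in\{0,1\}.$$

**Theorem 3.1.** *Let $np\to\lambda\in[0,\infty)$.*

*(i) Every sequence of safe estimators of $\psi$ has $\liminf E_FT_n/\psi\ge K_0$. If moreover $T_n/\psi\to1$ in probability, then $\liminf E_FT_n/\psi\ge K_1$.*

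*(ii) Under (P), each bound is attained for every $F$ by one sequence of safe estimators. The sequence attaining $K_1$ satisfies $T_n/\psi\to1$ in probability.*

*(iii) $K_1>1$ for every $\lambda$, while $K_0=1$ if and only if $\lambda\ge r(1-\beta\gamma)$.*

Let $V(p):=\Pi_2(p)-\Pi_1^2(p)$ be the variance of the payment.

**Corollary 3.1.** *Theorem 3.1 applies to the net premium if $\gamma<1$, and to the variance and the standard deviation premium if $\gamma<1/2$, as follows.*

| Target | $(\beta,r)$ | $K_0=1$ if and only if | $K_0=K_1$ at $\lambda=0$ |
|---|---|---|---|
| $\Pi_1(p)$ | $(1,1)$ | $\lambda\ge1-\gamma$ | $1/\gamma$ |
| $V(p)$ | $(2,1)$ | $\lambda\ge1-2\gamma$ | $(1-\gamma)/(2\gamma^2)$ |
| $\Pi_1(p)+\alpha\sqrt{V(p)}$, $\alpha>0$ | $(2,1/2)$ | $\lambda\ge1/2-\gamma$ | $\sqrt{(1-\gamma)/2}\,/\gamma$ |

The overcharge arises because the retention is a quantile of the unknown distribution. A gap just below it, too small in probability to be detected, lowers the retention and raises the payment. Theorem 3.1 does not concern a retention fixed in money, for which the empirical mean payment is unbiased.

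The estimators attaining the bounds in Theorems 2.2 and 3.1 draw part of their mean from rare large values. They show that the constants are sharp, and we do not propose them for practical use.

## 4 Numerical illustration

The simulations of Goegebeur et al. (2022) use $\gamma=0.2$ with $p=1/n$ and $p=1/(2n)$. The table evaluates our asymptotic constants at this index.

| | $np=1$ | $np=1/2$ | $np\to0$ |
|---|---|---|---|
| $\mathcal E$ for $\theta_{p,1}$ | 0.18 | 0.25 | $\infty$ |
| $\mathcal E$ for $\theta_{p,2}$ | 0.58 | 0.82 | $\infty$ |
| $(K_0,K_1)$ for $\Pi_1(p)$ | (1, 1.20) | (1.04, 1.32) | (5, 5) |
| $(K_0,K_1)$ for $V(p)$ | (1, 1.18) | (1.01, 1.32) | (10, 10) |

For instance, at $p=1/n$ a safe and consistent net premium must overcharge by 20% on average in the limit. For the Secura Belgian Re claims, the same authors estimate $\gamma$ at about 0.25–0.30. In that range every safe estimator of $\theta_{p,2}$ has infinite mean squared error, and the factor $1/\gamma$ lies between 3.3 and 4.

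## 5 Proofs

Write $Z=X^\beta$ and $\bar G(z)=P_G(Z>z)$. Let $\theta(G)$ and $\Pi(G)$ be the values of $\theta_{p,\beta}$ and $\Pi_\beta(p)$ under $G$, and put $\theta=\theta(F)$. For continuous $G$ and any $c>0$,
$$\theta(G)=\int_0^\infty\min\{\bar G(z)/p,1\}\,dz\le c+\frac{E_G(Z-c)_+}{p},\qquad \Pi(G)\le p\,\theta(G)\le E_GZ.\tag{2}$$

The letter $\varepsilon$ denotes a positive constant that depends on $F$ and may change from line to line. Theorem B.2.2 in de Haan and Ferreira (2006), applied to $\ln(t^{-\gamma}U(t))$, shows that this function converges at rate $O(|A(t)|)$. Since $|A|$ is regularly varying with index $\rho<0$, there is $C_F>0$ such that
$$U(t)=C_Ft^\gamma\big(1+O(t^{-\varepsilon})\big),\qquad 1-F(x)=(x/C_F)^{-1/\gamma}\big(1+O(x^{-\varepsilon})\big).\tag{3}$$
In particular $\theta=C_F^\beta p^{-a}(1-a)^{-1}(1+O(p^\varepsilon))$.

If $dG/dF$ equals a positive constant $C$ for large $x$, then $U_G(t)=U(Ct)$ for large $t$. Such a $G$ satisfies (SOC) with the same $\gamma$ and $\rho$. The lower bounds use only alternatives of this kind.

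**The pilot sample.** The first $n_0=\lceil n^{3/4}\rceil$ observations form the pilot sample. The remaining $n'=n-n_0$ form the main sample, and $Z^*$ is the largest $Z_i$ in the main sample. Let $k_0=\lceil n^{1/2}\rceil$, and let $V_l$ be the $lk_0$-th largest pilot observation, $l=1,2$. Put
$$\tilde\gamma=\log_2\frac{V_1}{V_2},\qquad\tilde a=\beta\tilde\gamma,\qquad\tilde U=V_1\Big(\frac{k_0}{n_0p}\Big)^{\tilde\gamma},\qquad\tilde\theta=\frac{\tilde U^\beta}{1-\tilde a}.$$
In the constructions we condition on the pilot order statistics, so these quantities are treated as constants.

**Lemma 5.1.** *Under (P) there are events $\Omega_n$, determined by $V_1,V_2$, with $P_F(\Omega_n^c)\le\exp(-n^{1/5})$ for large $n$, on which the following holds uniformly. The errors $\tilde\gamma-\gamma$, $\tilde U/U(1/p)-1$ and $\tilde\theta/\theta-1$ are $O(n^{-\varepsilon})$. If $c=\tilde U^\beta v^{-\tilde a}$ with $n^{-O(1)}\le v\le n^{o(1)}$, then*
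$$P_F(Z>cz)=pv\,z^{-1/a}\big(1+O(n^{-\varepsilon})\big),\qquad\text{uniformly in } z\ge1.\tag{4}$$

**Proof.** The variables $1-F(V_l)$ are uniform order statistics. Let $\Omega_n$ be the event that $|n_0(1-F(V_l))/(lk_0)-1|\le n^{-1/8}$ for $l=1,2$. Since $k_0n^{-1/4}\ge n^{1/4}$, Chernoff's binomial inequality gives the probability bound. The other claims follow from (3) and $\ln(1/p)=O(\ln n)$. ∎

Each construction below requires certain inequalities involving only $n,p,L_n,V_1,V_2$, including $0<\tilde a<1$. They hold on $\Omega_n$ for large $n$. If one fails, the estimator takes a *default value*: $Z^*/p$ for the CTM, and $1+Z^*$ for $\Pi_\beta(p)^r$. By (2), the default is safe conditionally on the pilot. It therefore suffices to check conditional safety when the requirements hold.

**Lemma 5.2.**

*(i) Let $W(z):=(Z^*-z)_+/(1-(1-p)^{n'})$. Then $E_GW(z)\ge\int_z^\infty\min\{\bar G(y)/p,1\}\,dy$ for all $G$. If $np=O(1)$, then $E_GW(z)=O(E_G(Z-z)_+/p)$.*

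*(ii) Let $g$ take values in $[0,1]$, let $q^*>0$, and let $1\le j\le n'/2$ be an integer with $\pi:=n'p/(j+1)\le1/2$. There is a statistic $S$ of the main sample with*
$$0\le S\le2\big(4j/(n'q^*)\big)^j,$$
*which vanishes unless at least $j$ of the $g(X_i)$ are positive. For every $G$, with $q=E_Gg(X)$, it satisfies*
$$\Big(\frac{q\wedge p}{q^*}\Big)^j\le E_GS\le\frac1{1-\pi}\Big(\frac q{q^*}\Big)^j.$$

**Proof.** (i) We have $P_G(Z^*>y)=1-(1-\bar G(y))^{n'}$. The function $1-(1-u)^{n'}$ is concave and increasing, so it lies between $(1-(1-p)^{n'})\min\{u/p,1\}$ and $n'u$. Integrate over $y>z$.

(ii) Given the data, let $B$ be a sum of independent Bernoulli variables with means $g(X_i)$. Unconditionally $B$ is $\mathrm{Bin}(n',q)$. With $(x)_j$ the falling factorial, put
$$S=\frac{E\{(B\wedge2j)_j\mid\text{data}\}}{(1-\pi)\,(n')_j\,(q^*)^j}.$$
The pathwise claims follow from $(n')_j\ge(n'/2)^j$ and from $(B)_j=0$ for $B<j$. The upper bound on the mean follows from $E(B)_j=(n')_jq^j$. For $q\le p$, Markov's inequality gives
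$$E(B\wedge2j)_j\ge(n')_jq^j\,P\{\mathrm{Bin}(n'-j,q)\le j\}\ge(1-\pi)(n')_jq^j .$$
The left-hand side increases in $q$, which covers $q>p$. ∎

### Proof of Theorem 2.1

If $G$ has density $g$ with respect to $F$, safety and the Cauchy–Schwarz inequality give
$$\theta(G)-\theta\le E_G(T_n-\theta)\le\{E_F(T_n-\theta)^2\}^{1/2}(E_Fg^2)^{n/2}.\tag{5}$$

*Part (i).* By (3), $E_FZ^2=\infty$. Let $\sigma_H^2=E_F(Z\wedge H)^2$, and take $g$ proportional to $1+(Z\wedge H)/\sigma_H$. Then $E_Fg^2\le4$ and $\theta(G)\ge E_GZ\ge\sigma_H/2$. Let $H\to\infty$ in (5).

*Part (iv).* Write $\mathcal E=\max_vf(v)e^{-\chi(v)}$, where
$$f(v)=v^{-a}\{(D-1)(1-v)+1-v^a\},\qquad\chi(v)=\lambda D(1-v)^2/v.$$
We have $f'(v)=-aDv^{-a-1}(1+v)$ and $\chi'(v)=-\lambda D(1-v^2)/v^2$. The function $fe^{-\chi}$ is positive and tends to zero at both ends of $(0,1)$. Its maximiser $v=v(\lambda,a)$ therefore solves
$$\lambda(1-v)\,v^af(v)=av.\tag{6}$$
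This equation has a unique root, because its left-hand side decreases in $v$.

Since $D-1+a=2aD$, the ratio $v^af(v)/(1-v)$ lies between $2aD$ and $D$. It tends to these values as $v\to1$ and $v\to0$, respectively. At the root of (6), it follows that
$$\chi=\frac{aD(1-v)}{v^af(v)}\in[a,1/2].\tag{7}$$
As $\lambda\to0$ we obtain $\chi\to a$, $v\sim\lambda D/a$ and $f\sim Dv^{-a}$. As $\lambda\to\infty$ we obtain $\chi\to1/2$, $1-v\sim(2\lambda D)^{-1/2}$ and $f\sim2aD(1-v)$. This proves (iv). From (7) we also have
$$\lambda(1-v)\le\sqrt\lambda,\qquad 1/v=O(1+1/\lambda),\qquad1/f=O(1+\sqrt\lambda),\tag{8}$$
locally uniformly in $a$.

*Part (ii).* Take $\lambda=np$, $v=v(\lambda,a)$, $c=U(1/(pv))^\beta$ and $Y=(Z/c-1)_+$. Put $B_1=a/(1-a)$ and $B_2=2DB_1^2$. By (3),
$$\mu:=E_FY\sim pvB_1,\qquad\mu_2:=E_FY^2\sim pvB_2,\qquad c\sim(1-a)\theta v^{-a}.$$
Let $g=(1+wY)/(1+w\mu)$, where $w\mu=p(1-v)/(1-p)$. Inequality (5) for this $g$ follows from the case of eventually constant densities, by replacing $Y$ with $Y\wedge H$, renormalising, and letting $H\to\infty$. By (7),
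$$(E_Fg^2)^{n/2}\le\exp(nw^2\mu_2/2)=e^{\chi+o(1)}.$$

The choice of $w$ gives $P_G(Z>c)=p$. Hence
$$\theta(G)=c\Big(1+\frac\mu p\Big)+\frac{c\,w(\mu_2-\mu^2)}{p(1+w\mu)}.$$
The two terms are asymptotic to $\theta v^{-a}(1-a+av)$ and $2aD\theta v^{-a}(1-v)$, whose sum is $\theta(1+f)$.

Along a subsequence on which $v$ stays away from 1, $f$ stays away from 0, and so $\theta(G)-\theta\sim\theta f$. Along a subsequence with $v\to1$, the first term is at least $\theta$ by (2), and the second is asymptotic to $\theta f$. In both cases $\theta(G)-\theta\ge(1+o(1))\theta f$, and (5) proves (ii).

*Part (iii).* We require $\tilde a<1/2$. In this part, $D,B_1,B_2,v,f,\chi$ are computed from $\tilde a$ and $\lambda'=n'p$. Put
$$c=\tilde U^\beta v^{-\tilde a},\qquad w=\frac{1-v}{vB_1},\qquad\mu^*=pv(B_1+wB_2).$$
Direct substitution, with (6) for the middle identity, gives
$$c\Big(1+\frac{\mu^*}p\Big)=\tilde\theta(1+f),\qquad\frac c{\lambda'w}=\tilde\theta f,\qquad x:=n'w\mu^*=\lambda'(1-v)+2\chi.\tag{9}$$

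Let $J=\lceil n^{1/10}\rceil$. Let $e_j$ be the $j$-th elementary symmetric polynomial in the variables $Y_i=(Z_i/c-1)_+$ of the main sample. Define
$$\hat Q=\sum_{j=0}^Jw^je_j,\qquad Q(\mu)=\sum_{j=0}^J\binom{n'}j(w\mu)^j,$$
and
$$C=\frac c{p\,Q'(\mu^*)},\qquad b=c\Big(1+\frac{\mu^*}p\Big)-CQ(\mu^*),\qquad T_n=b_++C\hat Q.$$
We also require that $c,1/c,w,C$ and $|b|$ are at most $\exp(\ln^2n)$.

For any $G$, with $\mu=E_GY$, the convexity of $Q$ and (2) give
$$E_GT_n\ge b+CQ(\mu)\ge b+CQ(\mu^*)+CQ'(\mu^*)(\mu-\mu^*)=c(1+\mu/p)\ge\theta(G).$$
So $T_n$ is safe.

Now work under $F$ on $\Omega_n$. By (8) and (P), $x\le n^{o(1)}$. Hence $x^2/n'\to0$ and $\sum_{j\ge J}x^j/j!\to0$, so that $Q(\mu^*)\sim e^x$ and $Q'(\mu^*)\sim n'we^x$. Since also $1/f\le n^{o(1)}$, (9) and Lemma 5.1 yield
$$C\sim\theta fe^{-x},\qquad b=\theta+o(\theta f).$$
Together with (8), this shows that the requirements hold. From $0\le\hat Q\le\prod_i(1+wY_i)$ and (4),
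$$(E_F\hat Q^2)^{1/2}\le\exp\big(n'wE_FY+n'w^2E_FY^2/2\big)=\exp\{\lambda'(1-v)+\chi+o(1)\}.$$
The conditional root mean squared error is therefore at most $(1+o(1))\theta fe^{-\chi}$.

Keep $v$ fixed and replace $(\lambda',\tilde a)$ by $(np,a)$. This changes $fe^{-\chi}$ by a factor $1+o(1)$. Indeed, $\chi$ is bounded, $v^{\tilde a-a}\to1$ by (8), and $v^af(v)/(1-v)$ extends to a positive continuous function of $(a,v)\in(0,1/2)\times[0,1]$. Hence $fe^{-\chi}\le(1+o(1))\mathcal E(np,a)$.

Outside $\Omega_n$, the requirements and Minkowski's inequality bound the conditional second moment of $T_n$ by $\exp(O(J\ln^2n))$. The default value obeys the same bound. By Lemma 5.1, the contribution of $\Omega_n^c$ is smaller than any power of $1/n$, whereas $\mathcal E(np,a)\ge n^{-o(1)}$. ∎

### Proof of Theorem 2.2

Write $\lambda=np$ and $h(j)=j\ln(j/\lambda)$, so that $h(m)\le\ln L_n<h(m+1)$. In both cases $m=O(\ln n)$, and in case (a) $\lambda\to0$. In case (b) put $\eta=(\ln m)^{-1/4}$. Since $\ln(m/\lambda)\ge\frac12\ln m$ for large $n$,
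$$\begin{aligned}\ln L_n-h(j)&\ge\tfrac12m(\ln m)^{3/4}&&\text{if }1\le j\le(1-\eta)m,\\ h(j)-\ln L_n&\ge\tfrac12m(\ln m)^{3/4}&&\text{if }j\ge(1+\eta)m+1.\end{aligned}\tag{10}$$

*Part (i).* Take $j=m$ in case (a) and $j=\lceil(1+\eta)m\rceil+1$ in case (b). Then $j\sim m$ and
$$\delta_n:=L_n\lambda^{j+1}/j!=o(1/m),$$
where in case (b) we use (10) and $j!\ge(j/e)^j$.

Define $t>1$ by $t^a=(1-a/j)^{-1}$. Let $dG/dF$ equal $t$ above $U(t/p)$, and $(1-p)/(1-p/t)\le1$ elsewhere. Then $\theta(G)=\theta_{p/t,\beta}=\theta t^a(1+O(n^{-\varepsilon}))$.

Let $N$ count the observations above $U(t/p)$. On $\{N\le j\}$ the likelihood ratio of the sample is at most $t^j$. On $\{N>j\}$ we bound $X_{n,n}^\beta$ by the sum of the $Z_i$ over these observations. This gives
$$E_G(T_n;N>j)\le L_n\,np\,\theta(G)\,P\{\mathrm{Bin}(n-1,p)\ge j\}\le\delta_n\theta(G).$$
Safety now implies $\theta(G)\le\theta+t^jE_F(T_n-\theta)_++\delta_n\theta(G)$. Therefore
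$$E_F(T_n/\theta-1)_+\ge t^{-j}\{t^a-1-o(1/m)\}=\varphi(a/j)-o(1/m).$$
This proves (i), since $\varphi(x)\sim x/e$ as $x\to0$.

*Part (ii).* Let $H_0=1$. In case (b) we use two layers, $l=1,2$, with
$$H_1=e^{\sqrt{\ln m}},\qquad H_2=e^{\ln^2m},\qquad j_1=\lfloor(1-\eta)m\rfloor,\qquad j_2=\lfloor m/\ln^2m\rfloor.$$
In case (a) take $H_1=H_2=\ln(L_n\lambda^m)$ and $j_1=m$, and omit all terms belonging to the second layer. With $\zeta=\ln^{-2}n$, define $t$ and $c$ by
$$t^{\tilde a}=\frac{1-\zeta}{1-\tilde a/j_1},\qquad c=\tilde U^\beta t^{\tilde a}.$$
Put $M_l=c\int_{H_{l-1}}^{H_l}z^{-1/\tilde a}dz$ for $l=1,2,3$, where $H_3=\infty$.

For $l\le2$ let $\Delta_l=c(H_l-H_{l-1})$. Let $S_l$ be the statistic of Lemma 5.2(ii) with
$$g(X)=\min\{(Z-cH_{l-1})_+/\Delta_l,\,1\},\qquad j=j_l,\qquad q^*=q_l^*:=pM_l/\Delta_l .$$
The estimator is
$$T_n=b+\sum_{l\le2}\frac{M_l}{j_l}S_l+W(cH_2),\qquad b=c+\sum_{l\le2}M_l\Big(1-\frac1{j_l}\Big).$$

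*Safety.* Write $q_l=E_Gg(X)$ for layer $l$. The inequality $y\le1-1/j+y^j/j$, $y\ge0$, gives
$$\int_{cH_{l-1}}^{cH_l}\min\{\bar G(z)/p,1\}\,dz\le M_l\,\frac{q_l\wedge p}{q_l^*}\le M_l\Big(1-\frac1{j_l}+\frac{E_GS_l}{j_l}\Big).$$
Summing, and using (2) and Lemma 5.2(i), we obtain $E_GT_n\ge\theta(G)$.

*The bound (1).* Besides the hypotheses of Lemma 5.2(ii), we require
$$b\le L_nV_1^\beta/4,\qquad 2M_l\big(4j_l/(n'q_l^*)\big)^{j_l}\le L_nc/4,\qquad1-(1-p)^{n'}\ge4p.$$
Since $S_l>0$ implies $Z^*>c$, these inequalities give (1).

They hold on $\Omega_n$ for large $n$. The third is clear, and the first follows from $b=O(p^{-a})$, $L_n\ge1/p$ and $V_1\to\infty$. For the second, $M_l=O(c)$ and $q_l^*\ge pH_l^{-1/\tilde a}$, so that
$$\big(4j_l/(n'q_l^*)\big)^{j_l}\le\exp\{h(j_l)+O(j_l\ln H_l)\}=o(L_n).$$
In case (a) the last step follows from the choice of $H_1$. In case (b) it follows from (10) and $j_l\ln H_l\le m\sqrt{\ln m}$.

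*The error.* On $\Omega_n$ we have $M_2=o(\theta)$, $M_2/j_2=o(\theta/m)$ and $M_3=o(\theta/m)$. Moreover $c=(1-\tilde a)\tilde\theta t^{\tilde a}$ and $M_1+M_2+M_3=\tilde a\tilde\theta t^{\tilde a}$. Hence
$$b=(1-\zeta)\tilde\theta-M_2\Big(\frac1{j_2}-\frac1{j_1}\Big)-M_3\Big(1-\frac1{j_1}\Big)=\theta\{1+o(1/m)\}.\tag{11}$$
Under $F$, (4) gives $q_l/q_l^*=t^{-1}(1+O(n^{-\varepsilon}))$. Also $n'p/(j_l+1)\to0$ and $\zeta m\to0$. By Lemma 5.2,
$$E_F(M_1S_1/j_1)\le(1+o(1))\,\theta\,\frac{\tilde a}{j_1}\,t^{\tilde a-j_1}\sim\theta\,\varphi(a/m),$$
while $M_2S_2/j_2$ and $W(cH_2)$ have mean $o(\theta/m)$.

The contribution of $\Omega_n^c$ is negligible by (1) and Hölder's inequality, because $Z$ has a finite moment of some order above 1. Together with (i), this proves (ii).

*Part (iii).* Unless the default is used, replace $T_n$ by
$$T_n'=\max\big\{T_n,\ \min\{\hat\theta_n,\,(1+\zeta)\tilde\theta,\,L_nX_{n,n}^\beta\}\big\}.$$
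This estimator is safe and satisfies (1). By (11), $T_n'-T_n=o(\theta/m)$ on $\Omega_n$, so (ii) still holds.

By Markov's inequality, $S_l>0$ has probability $O(\lambda/j_l)\to0$, and $W(cH_2)>0$ has probability $O(\lambda H_2^{-1/a})\to0$. Thus $T_n=b\le(1-\zeta)\tilde\theta$ with probability tending to one. Under the assumption on $\hat\theta_n$, also
$$(1-\zeta)\tilde\theta\le\hat\theta_n\le(1+\zeta)\tilde\theta\le L_nX_{n,n}^\beta$$
with probability tending to one. On these events $T_n'=\hat\theta_n$. ∎

### Proof of Theorem 3.1

*Part (i).* Fix $s>0$ and put $p'=p(1-sp)$. Let $G$ be $F$ conditioned on $1-F(X)\notin(p',p'+sp)$. Then $G$ puts mass exactly $p$ above $U(1/(p'+sp))$, so $U_G(1/p)\le U(1/(p'+sp))$. By (3),
$$\Pi(G)\ge\int_0^{p'}\Big\{U\Big(\frac1u\Big)-U\Big(\frac1{p'+sp}\Big)\Big\}^\beta du\sim R(s)\,\Pi(F).$$
As measures, $F\ge(1-sp)G$. Hence, for $b\in\{0,1\}$,
$$E_F(T_n/\psi-b)_+\ge(1-sp)^nE_G(T_n/\psi-b)_+\ge e^{-\lambda s}\big(R(s)^r-b\big)+o(1).$$
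Taking $b=0$ and the supremum over $s$ gives the first bound. The second follows from $b=1$, since consistency implies $E_F\min\{T_n/\psi,1\}\to1$.

*Part (ii).* Fix $b\in\{0,1\}$. Put
$$\omega=\lceil\ln\ln n\rceil,\qquad\delta=\omega^{-2},\qquad I=\omega^3,\qquad q^*=(1+\delta)\delta p.$$
Let $x_0=\infty$ and $x_i=\tilde U(i\delta)^{-\tilde\gamma}$ for $1\le i\le I$. Let $S_i$ be the statistic of Lemma 5.2(ii) for the indicator of the cell $(x_i,x_{i-1}]$, with this $q^*$ and $j=\omega^3$.

Write $\tilde R$ for $R$ computed at $\tilde\gamma$, and put
$$\tilde\Pi=p\tilde U^\beta\int_0^1(u^{-\tilde\gamma}-1)^\beta du,\qquad z=x_1^\beta,\qquad\xi=2\delta pz,$$
$$d_n=\tilde R(\infty)^r-\tilde R(\omega-1)^r,\qquad\kappa_n=\sup_{0\le s\le2\omega}\frac{\tilde R(s+\delta)^r-b}{(1+sp)^{n'}}.$$
Let $\Lambda=\omega\,\mathbf 1\{X_1=\min_{i\le\omega}X_i\}$. It depends only on the ranks within the pilot sample. So it has mean one, and is independent of the pilot order statistics and the main sample. Define
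$$T_n=\tilde\Pi^r\Big\{b+d_n+\kappa_n\Lambda\,\frac{\mathbf 1\{Z^*\le x_I^\beta\}}{(1-Iq^*)^{n'}}\Big\}+\xi^r\Big(1+\frac{pW(z)}\xi\Big)+(pz)^r\sum_{i=1}^IS_i.\tag{12}$$
We require $2\le\omega\le n_0$, $Iq^*<1$ and the hypotheses of Lemma 5.2(ii). We also require that the bounds $\Lambda\le\omega$, $pW(z)\le Z^*$ and those on the $S_i$ give $T_n\le\exp(\ln^2n)(1+Z^*)$. This holds on $\Omega_n$ for large $n$, since $S_i\le\exp(O(\omega^3\ln n))$.

*Safety.* Fix $G$ and let $\tau=\int_z^\infty\min\{\bar G(y),p\}\,dy$. By Lemma 5.2(i), the second term of (12) has mean at least $\xi^r(1+\tau/\xi)\ge(\xi+\tau)^r$.

Suppose first that some cell has $G$-probability at least $q^*$. Then the third term has mean at least $(pz)^r$. Since $\Pi(G)\le pz+\tau$ by (2), and $y\mapsto y^r$ is subadditive, $E_GT_n\ge\Pi(G)^r$.

Otherwise define $s\in[0,2\omega]$ by $P_G(X>x_I)=Iq^*-sp$. Every cell has probability below $q^*$, so
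$$iq^*-sp\le P_G(X>x_i)\le iq^*,\qquad1\le i\le I.$$
The upper bound, with $i=\lfloor up/q^*\rfloor$, gives
$$U_G(1/(pu))\le\tilde U(u-2\delta)^{-\tilde\gamma},\qquad2\delta<u\le1.$$
If $s\le\omega-1$, the lower bound, with $i=\lceil(1+s)/\delta\rceil$, gives
$$U_G(1/p)\ge\tilde U(1+s+\delta)^{-\tilde\gamma}.$$
Now split the integral
$$\Pi(G)=p\int_0^1\{U_G(1/(pu))-U_G(1/p)\}^\beta du$$
at $u=2\delta$. The first part contributes at most $\xi+\tau$. The second contributes at most $\tilde\Pi\tilde R(s+\delta)$ if $s\le\omega-1$, and at most $\tilde\Pi\tilde R(\infty)$ in any case. Since $\tilde R$ is increasing,
$$\Pi(G)^r\le\tilde\Pi^r\{\tilde R(s+\delta)^r+d_n\}+(\xi+\tau)^r.$$
The fraction multiplying $\kappa_n\Lambda$ in (12) has mean at least $(1+sp)^{n'}$. By the definition of $\kappa_n$, we again obtain $E_GT_n\ge\Pi(G)^r$.

*The mean under $F$.* On $\Omega_n$ we have $\tilde\Pi^r\sim\psi$, and $\tilde R\to R$ uniformly on $[0,\infty]$. The function $R$ is bounded and uniformly continuous, and the decreasing functions $s\mapsto(1+sp)^{-n'}$ converge to $e^{-\lambda s}$. It follows that $d_n\to0$ and $\kappa_n\to K_b-b$.

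By (4), each cell has probability $\delta p(1+O(n^{-\varepsilon}))$. The fraction multiplying $\kappa_n\Lambda$ therefore has mean $\exp\{O(np\,\delta\omega)\}\to1$. So the first term of (12) has mean $(K_b+o(1))\psi$.

The second term has mean $O(\xi^r)=o(\psi)$, because $\xi/\tilde\Pi=O(\delta^{1-\tilde a})$. Finally $E_FS_i=O((1+\delta)^{-\omega^3})=O(e^{-\omega})$, so the third term has mean $O(\psi\,\omega^5e^{-\omega})=o(\psi)$.

The contribution of $\Omega_n^c$ is negligible by the last requirement, since $\psi\ge n^{-O(1)}$. Hence $E_FT_n/\psi\to K_b$. As $P(\Lambda\ne0)\to0$, we also have $T_n/\psi\to b$ in probability.

*Part (iii).* Since $R(s)>1$ for $s>0$, we have $K_1>1$. A change of variable gives
$$R(s)=(1+s)^{1-a}\,\frac{\int_0^{1/(1+s)}(u^{-\gamma}-1)^\beta du}{\int_0^1(u^{-\gamma}-1)^\beta du}.$$
Hence $R(s)\le e^{(1-a)s}$ for all $s$, and $R(s)=1+(1-a)s+o(s)$ as $s\downarrow0$. Thus $\sup_se^{-\lambda s}R(s)^r=1$ exactly when $\lambda\ge r(1-a)$. ∎

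### Proof of Corollary 3.1

For every distribution, the Cauchy–Schwarz inequality gives $\Pi_1^2(p)\le p\,\Pi_2(p)$. Consequently
$$(1-p)\Pi_2(p)\le V(p)\le\Pi_2(p),$$
$$\alpha\sqrt{(1-p)\Pi_2(p)}\le\Pi_1(p)+\alpha\sqrt{V(p)}\le(\alpha+\sqrt p)\sqrt{\Pi_2(p)}.$$
Multiplication by deterministic factors tending to one therefore turns safe estimators of these two targets into safe estimators of $\Pi_2(p)$ and $\alpha\Pi_2(p)^{1/2}$, and conversely. So Theorem 3.1 applies. At $\lambda=0$ both constants equal $R(\infty)^r$, and $R(\infty)$ is $1/\gamma$ for $\beta=1$ and $(1-\gamma)/(2\gamma^2)$ for $\beta=2$. ∎

## References

Aichele, M., Cialenco, I., Jelito, D., Pitera, M. (2025). Coherent estimation of risk measures. arXiv:2510.05809.

Bahadur, R.R., Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

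Barankin, E.W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics* 20, 477–501.

Carpentier, A., Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica* 25, 1133–1144.

Chapman, D.G., Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22, 581–586.

Daouia, A., Stupfler, G., Usseglio-Carleve, A. (2025). Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. TSE Working Paper 1565.

de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Doss, H., Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Annals of Statistics* 17, 440–442.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Annals of Statistics* 26, 434–448.

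El Methni, J., Stupfler, G. (2018). Improved estimators of extreme Wang distortion risk measures for very heavy-tailed distributions. *Econometrics and Statistics* 6, 129–148.

Goegebeur, Y., Guillou, A., Pedersen, T., Qin, J. (2022). Extreme-value based estimation of the conditional tail moment with application to reinsurance rating. *Insurance: Mathematics and Economics* 107, 102–122.

Halmos, P.R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17, 34–43.

Hammersley, J.M. (1950). On estimating restricted parameters. *Journal of the Royal Statistical Society B* 12, 192–240.

Jacob, P.E., Thiery, A.H. (2015). On nonnegative unbiased estimators. *Annals of Statistics* 43, 769–784.

Kim, J.H.T., Hardy, M.R. (2007). Quantifying and correcting the bias in estimated risk measures. *ASTIN Bulletin* 37, 365–386.

Mak, W.-K., Morton, D.P., Wood, R.K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24, 47–56.

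Pitera, M., Schmidt, T. (2018). Unbiased estimation of risk. *Journal of Banking and Finance* 91, 133–145.

Rockafellar, R.T., Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Waudby-Smith, I., Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86, 1–27.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association* 73, 812–815.
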